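\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Sharp thresholds for uniqueness of optimal transport]{Sharp dimension thresholds for uniqueness of optimal transport with $p$-norm cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a $p$-norm cost with $1<p<\infty$, transport from a density to finitely many points has a unique solution, given by a shift-characterized partition. This paper allows a singular source and an uncountable target, and finds the exact relation between their Hausdorff dimensions that guarantees the same conclusion. The relation is independent of $p$ for $p\ge 2$, but it depends on $p$ when $p<2$ and the ambient dimension is at least three. The norms for which semi-discrete transport from a density always has a unique solution are also characterized.
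\end{abstract}

\maketitle

\section{Introduction}
When the cost of transport is a norm on $\R^d$, $d\ge2$, there are often many optimal ways to move a probability measure $\mu$ onto another one, $\nu$. Semi-discrete problems are an exception. The main result of Walsh~\cite[Theorem 3.2 and Corollary 3.3]{Walsh} concerns the $p$-norms with $1<p<\infty$. If $\mu$ has a bounded, almost everywhere continuous density with compact support, and $\nu$ is finitely supported, then the cells defined by the optimal shifts overlap only in a $\mu$-null set, and the solution is unique. For the Euclidean norm, Milne, Bilocq and Nachman~\cite{MBN} proved uniqueness of the optimal map from a density to any target supported on a $C^1$ submanifold of codimension at least two.

This paper determines how far the assumptions on both measures can be relaxed, in terms of the Hausdorff measures $\Hm^s$. Let $0\le\alpha<d$ and $0\le s\le d-1$. Consider all problems in which $\mu$ vanishes on sets of finite $\Hm^\alpha$ measure and $\nu$ is concentrated on a set of $\sigma$-finite $\Hm^s$ measure. The main result, Corollary~\ref{c:main}, is that partitioning and uniqueness hold for all these problems \emph{if and only if}
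\[
\alpha\ \ge\ \max\{d-1,\ \Phi(s)\},
\]
where
\begin{equation}\label{e:Phi}
\begin{gathered}
\Phi(s):=1+s+(1-\gamma)\min\Bigl\{\frac{s}{\gamma},\ \kappa,\ d-1-s\Bigr\},\\
\gamma:=\min\Bigl\{1,\frac p2\Bigr\},\qquad
\kappa:=\max_{k\in\{0,\dots,d-1\}}\min\Bigl\{\frac k\gamma,\ d-1-k\Bigr\}.
\end{gathered}
\end{equation}
For example, suppose $\mu$ is only known to vanish on sets of finite $\Hm^{d-1}$ measure. Then the largest admissible target dimension is
\begin{equation}\label{e:sstar}
s_*=\begin{cases}
d-2 & \text{if } p\ge2 \text{ or } d=2,\\
p/2 & \text{if } p<2 \text{ and } d=3,\\
d-1-2/p & \text{if } p<2 \text{ and } d\ge4.
\end{cases}
\end{equation}
When $\mu$ has a density, any target concentrated on an $\Hm^{d-1}$-null set is admissible, and this remains true for every strictly convex norm (Theorem~\ref{t:strict}). Finally, Theorem~\ref{t:allnorms} identifies all the norms for which the semi-discrete theorem holds.

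\section{Background}
\subsection{Optimal transport with a norm as cost}
Throughout, $d\ge2$, the ground cost is $c(x,y)=\nm{x-y}$ for a norm $N=\nm{\cdot}$ on $\R^d$, and $\mu,\nu$ are Borel probability measures with finite first moments. The norm is \emph{strictly convex} if $\nm{v+v'}<2$ for all distinct unit vectors $v,v'$. The $p$-norms with $1<p<\infty$ have this property.

The Euclidean norm is $|\cdot|$, Euclidean balls are $\ball_r(x)$, Lebesgue measure is $\Lm^d$, and $\dim$ is Hausdorff dimension. A \emph{Lipschitz hypersurface} is the graph of a real Lipschitz function over a hyperplane. For a set $I$ of coordinates, $x_I$ is the projection of $x$ onto those coordinates. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\begin{definition}[Monge-Kantorovich problem]
A \emph{transport plan} is a probability measure $\pi$ on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. It is \emph{optimal} if it minimizes $\int\nm{x-y}\,d\pi$. It is \emph{induced by a map} if it is concentrated on the graph of a Borel map.
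\end{definition}

Optimal plans exist. By Kantorovich-Rubinstein duality~\cite[Theorem 5.10 and Particular Case 5.16]{Villani}, there is a function $u$, $1$-Lipschitz for $\nm{\cdot}$, such that every optimal plan $\pi$ satisfies
\begin{equation}\label{e:dual}
u(y)-u(x)=\nm{y-x}\qquad\text{for $\pi$-a.e.\ }(x,y).
\end{equation}
Such a $u$ is a \emph{Kantorovich potential}. Conversely, a plan that satisfies \eqref{e:dual} for some $1$-Lipschitz $u$ is optimal, since $\int u\,d\nu-\int u\,d\mu$ is a lower bound for the cost of every plan.

\subsection{The shift characterization for arbitrary targets}
The shift characterization of R\"uschendorf and Uckelmann~\cite{RU}, in the form used in~\cite{Walsh}, makes sense for any set of destinations.

\begin{definition}[Shifts, cells and the boundary set]
Let $Y\subseteq\R^d$ be nonempty. \emph{Shifts} on $Y$ are a function $a:Y\to\R$ for which
\[
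F(x):=\sup_{y\in Y}\{a(y)-\nm{x-y}\}
\]
is finite. The \emph{cells} and the \emph{boundary set} are
\[
A_y:=\{x\in\R^d: F(x)=a(y)-\nm{x-y}\},\qquad B:=\bigcup_{y\ne y'}A_y\cap A_{y'}.
\]
\end{definition}

The function $F$ is $1$-Lipschitz, and the cells are closed. If $x\in A_y$ and $x'$ lies on the segment $[x,y]$, then $F(x')\le F(x)+\nm{x'-x}=a(y)-\nm{x'-y}\le F(x')$. Hence
\begin{equation}\label{e:star}
x\in A_y,\quad x'\in[x,y]\qquad\Longrightarrow\qquad x'\in A_y\ \text{ and }\ F(x')=F(x)+\nm{x'-x}.
\end{equation}

\begin{definition}[Monge under the shift characterization]
A transport problem is \emph{Monge under the shift characterization} if there are a Borel set $Y$ with $\nu(Y)=1$ and a Kantorovich potential $u$ such that the boundary set of the shifts $a=u|_Y$ is $\mu$-null.
\end{definition}

For finite $Y$, the condition $\mu(B)=0$ is the criterion for partitioning in~\cite{Walsh}. Its standard consequence holds in general.

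\begin{theorem}\label{t:unique}
If a problem is Monge under the shift characterization, then $\mu$-a.e.\ point lies in exactly one cell. The optimal plan is unique, and it is induced by a map that sends $\mu$-a.e.\ point $x$ to the $y$ with $x\in A_y$.
\end{theorem}
\begin{proof}
Let $E\supseteq B$ be a Borel $\mu$-null set. Every optimal plan is concentrated on the Borel set
\[
G=\{(x,y): x\notin E,\ y\in Y,\ u(y)-u(x)=\nm{y-x}\}.
\]
Since $u$ is $1$-Lipschitz, $F\le u$. Thus $(x,y)\in G$ implies $x\in A_y$, and since $x\notin B$, this determines $y$. So $G$ is the graph of a map, which is Borel by the Lusin-Souslin theorem. Only one measure on $G$ has first marginal $\mu$.
\end{proof}

\subsection{Earlier uniqueness results}
For finite targets, Cuesta-Albertos and Tuero-D\'iaz~\cite[Corollary 4]{CT} proved uniqueness whenever all level sets of the differences $c(\cdot,y)-c(\cdot,y')$ are $\mu$-null. Gei\ss, Klein, Penninger and Rote~\cite{GKPR} gave a geometric proof under a related condition, noting that it holds for the Euclidean norm and for strictly convex norms in the plane. The Euclidean case is also treated by Hartmann and Schuhmacher~\cite{HS}, and positive combinations of $p$-norms by Dieci and Omarov~\cite{DO}. For arbitrary targets and strictly convex norms, optimal maps exist when $\mu$ has a density~\cite{Caravenna,CD}, but they need not be unique.

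The closest earlier result is~\cite[Theorem 1]{MBN}, described in the introduction. Its proof shows that the transport rays which pass through the target, rather than ending there, fill a Lebesgue-null set. It uses the estimate of Caffarelli, Feldman and McCann~\cite{CFM} that ray directions are Lipschitz away from the ends of the rays. Section~\ref{s:positive} follows the same plan, and for $p=2$ it is a direct extension of that argument. For $p<2$, however, the directions can be merely H\"older continuous in some of the variables. The main work of this paper is to compute the resulting loss of dimension and to show that all of it can occur.

\section{Mathematical support}
Section~\ref{s:failure} constructs problems with many solutions, and Section~\ref{s:positive} proves the matching partition theorem. Section~\ref{s:other} treats other norms. It is convenient to write \eqref{e:Phi} as $\Phi=\max_{0\le k\le d-1}\Phi_k$, where, with $m=d-1-k$,
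\begin{equation}\label{e:Phik}
\Phi_k(s):=1+\min\Bigl\{\frac s\gamma,\ \ s+(1-\gamma)m,\ \ s+\frac{(1-\gamma)k}{\gamma},\ \ \gamma s+(1-\gamma)(d-1)\Bigr\}.
\end{equation}

\subsection{Failure to partition below the threshold}\label{s:failure}
In this subsection, $\nm{\cdot}$ is a $p$-norm with $1<p<\infty$.

\subsubsection{A source on a bisector}\label{s:bisector}
Let $\mu$ be uniform on $\{0\}\times[0,1]^{d-1}$, and let $\nu$ give mass $1/2$ to each of the points $(\pm1,0,\dots,0)$. Then $\mu(\ball_r(x))\lesssim r^{d-1}$. All plans have the same cost, so uniqueness fails.

\subsubsection{Segments that meet the target twice}\label{s:twice}
Let $\Omega$ be a compact metric space with a Borel probability measure $P$. Let $(\omega,\tau)\mapsto X_\omega(\tau)$ be a continuous injection of $\Omega\times[-2,1]$ into $\R^d$. Suppose that some $1$-Lipschitz function $u$ satisfies
\begin{equation}\label{e:calib}
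u(X_\omega(\tau'))-u(X_\omega(\tau))=\nm{X_\omega(\tau')-X_\omega(\tau)}\qquad\text{for all }\omega\text{ and all }\tau\le\tau'.
\end{equation}
Let $\mu_0$ be the image under $X$ of $P\otimes\Lm^1|_{[-2,-1]}$, and let $Y_b=\{X_\omega(b):\omega\in\Omega\}$ for $b\in\{0,1\}$.

\begin{theorem}\label{t:split}
For every probability measure $\mu\ll\mu_0$, there is a probability measure $\nu$ on $Y_0\cup Y_1$ for which there are infinitely many optimal plans.
\end{theorem}
\begin{proof}
Regard $\omega$ and $\tau$ as random variables under $\mu$, and put $g=\tau-\mathbb E_\mu[\tau\mid\omega]$. Then $|g|\le1$. Also $g\neq0$ $\mu$-a.e., because the graph of a function of $\omega$ is $P\otimes\Lm^1$-null. For $\eta\in[-1,1]$, send $X_\omega(\tau)$ to $X_\omega(0)$ with probability $(1+\eta g)/2$, and to $X_\omega(1)$ otherwise. These plans are distinct. They have the same second marginal $\nu$, since $\mathbb E_\mu[g\mid\omega]=0$. They are all optimal by \eqref{e:calib}.
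\end{proof}

The simplest instance is a family of \emph{parallel segments}: $\Omega\subseteq\R^{d-1}$, $X_\omega(\tau)=(\omega,\tau)$ and $u(x)=x_d$. For $0<s'\le d-1$, take $\Omega$ to be a self-similar Cantor set of dimension $s'$ with its natural measure, or a cube if $s'=d-1$. Then $\mu_0(\ball_r(x))\lesssim r^{1+s'}$ and $\Hm^{s'}(Y_0\cup Y_1)<\infty$.

\subsubsection{Tilted segments when $p<2$}
For $p<2$, the segments can be tilted at every scale. The tilts are made about $Y_0$ on some ranges of scales and about $Y_1$ on the others, so that both sets stay small while the source becomes larger. Alternating ranges of scales is the classical device for making two small sets with a large product~\cite[Chapter 7]{Falconer}. The source is estimated by the energy method, much as for the graphs of fractional Brownian motion with drift studied by Peres and Sousi~\cite{PS}.

\begin{theorem}\label{t:failure}
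Let $1<p<\infty$, $0<s\le d-1$ and $0<\alpha<\Phi(s)$. There are compactly supported probability measures $\mu$ and $\nu$ such that
\[
\mu(\ball_r(x))\lesssim r^\alpha\quad\text{for all $x$ and $r$},\qquad\qquad \dim(\operatorname{supp}\nu)<s,
\]
and the transport problem with $p$-norm cost has infinitely many optimal plans.
\end{theorem}
\begin{proof}
If $\Phi(s)=1+s$, use parallel segments with $s'<s$ close to $s$. Otherwise $p<2$, $\gamma=p/2$, and $\Phi(s)=\Phi_k(s)$ for some $k\ge1$ with $m=d-1-k\ge1$. Choose $s_1\in(0,k)$ and $s_2\in(0,m)$ such that
\begin{equation}\label{e:beta}
s_1+s_2<s,\qquad \alpha<\beta:=1+\min\Bigl\{\frac{s_1}\gamma+s_2,\ \ s_1+\gamma s_2+(1-\gamma)m\Bigr\}.
\end{equation}
To see that this is possible, take $(s_1,s_2)=(s-2\eta,\eta)$ if $s\le k$, and $(s_1,s_2)=(k-\eta,s-k-\eta)$ if $s>k$. As $\eta\downarrow0$, the two entries of the minimum in \eqref{e:beta} tend to the first two, respectively the last two, entries in \eqref{e:Phik}.

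\smallskip\noindent\textbf{The segments.}
Put $\lambda=2^{-k/s_1}$ and $\theta=2^{-m/s_2}$, both less than $1/2$. Let $\Omega$ consist of the pairs $\omega=(\sigma,\tilde\sigma)$ of sequences with $\sigma_j\in\{0,1\}^k$ and $\tilde\sigma_j\in\{0,1\}^m$ for $j\ge1$. Let $P$ be the uniform product measure, and set
\[
t_\omega=\sum_{j\ge1}\lambda^j\sigma_j\in\R^k,\qquad z_\omega=\sum_{j\ge1}\theta^j\tilde\sigma_j\in\R^m.
\]
For a pair $\omega,\omega'$, let $\delta_1=\lambda^j$ if $\sigma$ and $\sigma'$ first differ at index $j$, and let $\delta_1=0$ if they agree. Define $\delta_2$ in the same way from $\theta$, $\tilde\sigma$ and $\tilde\sigma'$. Since $\lambda,\theta<1/2$,
\[
|t_\omega-t_{\omega'}|\asymp\delta_1,\qquad |z_\omega-z_{\omega'}|\asymp\delta_2.
\]
Under $P\otimes P$, the variables $\delta_1,\delta_2$ are independent, and $(P\otimes P)(\delta_i\le r)\lesssim r^{s_i}$. The function
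\[
\rho=\rho(\omega,\omega'):=\max\{\delta_1^\gamma,\delta_2\}<1
\]
is an ultrametric that makes $\Omega$ compact.

For $2^i\le j<2^{i+1}$, let $\tau_j=0$ if $i$ is even and $\tau_j=1$ if $i$ is odd. To each finite word $\sigma|j=(\sigma_1,\dots,\sigma_j)$ attach a vector $\zeta_{\sigma|j}\in[0,1]^m$, to be chosen later. For $\epsilon\in(0,1]$ and $\mathbf 1=(1,\dots,1)\in\R^m$, define
\begin{equation}\label{e:X}
X_\omega(\tau)=\Bigl(t_\omega,\ \ z_\omega+\tau\mathbf 1+\epsilon\sum_{j\ge1}\lambda^{\gamma j}(\tau-\tau_j)\zeta_{\sigma|j},\ \ \tau\Bigr)\in\R^k\times\R^m\times\R.
\end{equation}
Write $X_\omega(\tau)=y_\omega+\tau w_\omega$. Let $I$ be the set of the first $k$ coordinates and $J$ the set of the others. Until $\epsilon$ is fixed, all constants are independent of $\epsilon$ and of the vectors $\zeta$.

The $I$-coordinates of $w_\omega$ vanish, and its $J$-coordinates lie in a fixed interval $[1,C]$. The gradient $\xi_\omega=\nabla N(w_\omega)$ has coordinates $((w_\omega)_i/\nm{w_\omega})^{p-1}$. It therefore vanishes on $I$ and is a Lipschitz function of $w_\omega$. Let $q(\tau)\in\R^m$ be the middle component of $X_{\omega'}(\tau)-X_\omega(\tau)$. The series in \eqref{e:X} for $\omega$ and $\omega'$ have the same terms before the first index at which $\sigma$ and $\sigma'$ differ. Hence, for $\tau\in[-2,1]$,
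\begin{equation}\label{e:basic}
|q(\tau)-(z_{\omega'}-z_\omega)|\lesssim\epsilon\delta_1^\gamma,\qquad
|y_{\omega'}-y_\omega|\lesssim\rho,\qquad
|w_{\omega'}-w_\omega|+|\xi_{\omega'}-\xi_\omega|\lesssim\epsilon\rho.
\end{equation}

\smallskip\noindent\textbf{The potential.}
The first task is to find $f:\Omega\to\R$ satisfying the Whitney-type condition
\begin{equation}\label{e:jet}
|f(\omega')-f(\omega)-\ip{\xi_\omega}{y_{\omega'}-y_\omega}|\lesssim\epsilon\rho^2.
\end{equation}
For each $j\ge0$, the relation $\rho\le2^{-j}$ is an equivalence relation. Choose a representative of each class, and let $\omega_j$ be the representative of the class of $\omega$. Put
\[
\Delta_j(\omega)=y_{\omega_{j+1}}-y_{\omega_j},\qquad f(\omega)=\sum_{j\ge0}\ip{\xi_{\omega_j}}{\Delta_j(\omega)}.
\]
The series converges because $|\Delta_j|\lesssim2^{-j}$. Suppose $2^{-n-1}<\rho(\omega,\omega')\le2^{-n}$. Then $\omega_j=\omega'_j$ for $j\le n$, and $y_{\omega'}-y_\omega=\sum_{j\ge n}(\Delta_j(\omega')-\Delta_j(\omega))$. The left side of \eqref{e:jet} is thus
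\[
\Bigl|\sum_{j\ge n}\Bigl(\ip{\xi_{\omega'_j}-\xi_\omega}{\Delta_j(\omega')}-\ip{\xi_{\omega_j}-\xi_\omega}{\Delta_j(\omega)}\Bigr)\Bigr|.
\]
For $j\ge n$, both $\omega_j$ and $\omega_j'$ are within $2^{-n}$ of $\omega$. By \eqref{e:basic}, the expression is $\lesssim\epsilon2^{-n}\sum_{j\ge n}2^{-j}\lesssim\epsilon\rho^2$. This proves \eqref{e:jet}.

Define affine functions $\Lambda_\omega(x)=f(\omega)+\ip{\xi_\omega}{x-y_\omega}$. Let $x=X_\omega(\tau)$ and $x'=X_{\omega'}(\tau')$ with $\tau,\tau'\in[-2,1]$, and let $h=x'-x$. Then
\[
\Lambda_{\omega'}(x')-\Lambda_\omega(x)=\ip{\xi_\omega}{h}+\bigl[f(\omega')-f(\omega)-\ip{\xi_\omega}{y_{\omega'}-y_\omega}\bigr]+\tau'\ip{\xi_{\omega'}-\xi_\omega}{w_{\omega'}}.
\]
Each $\xi_\omega$ has dual norm $1$ and satisfies $\ip{\xi_\omega}{w_\omega}=\nm{w_\omega}$. It follows that
\[
0\le\ip{\xi_{\omega'}-\xi_\omega}{w_{\omega'}}\le\ip{\xi_{\omega'}-\xi_\omega}{w_{\omega'}-w_\omega}\lesssim\epsilon^2\rho^2.
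\]
Together with \eqref{e:jet}, this gives a constant $C_1$ such that
\begin{equation}\label{e:error}
\Lambda_{\omega'}(x')-\Lambda_\omega(x)\le\ip{\xi_\omega}{h}+C_1\epsilon\rho^2.
\end{equation}

The error term is absorbed by the convexity of the norm. Since $h$ is bounded and $\nm h^p-\nm{h_J}^p=\nm{h_I}^p$, the mean value theorem gives
\[
\nm h-\nm{h_J}\gtrsim|h_I|^p\gtrsim\delta_1^{2\gamma}.
\]
Next, $t\mapsto|t|^p-\frac{p(p-1)}2t^2$ is convex on $[-1,1]$, because $p<2$. Apply this in each coordinate to $v=w_\omega/\nm{w_\omega}$ and, if $h_J\ne0$, to $\bar v=h_J/\nm{h_J}$:
\[
0=\nm{\bar v}^p-\nm v^p\ge p\ip{\xi_\omega}{\bar v-v}+\tfrac{p(p-1)}2|\bar v-v|^2.
\]
Therefore
\[
\nm{h_J}-\ip{\xi_\omega}{h}\ge\frac{p-1}{2\nm{h_J}}\,\bigl|h_J-\nm{h_J}v\bigr|^2\gtrsim\dist(h_J,\R w_\omega)^2.
\]
The resulting inequality is trivial if $h_J=0$. Now $h_J=(0,q(\tau'),0)+(\tau'-\tau)w_\omega$, where $w_\omega$ is bounded and has last coordinate $1$. Thus $\dist(h_J,\R w_\omega)\gtrsim|q(\tau')|$. By \eqref{e:basic}, $\rho\lesssim\delta_1^\gamma+|q(\tau')|$. Adding the two lower bounds gives a constant $C_2$ such that
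\begin{equation}\label{e:gain}
\nm h-\ip{\xi_\omega}{h}\ge\rho^2/C_2.
\end{equation}

By \eqref{e:gain}, $x=x'$ forces $\omega=\omega'$, and then $\tau=\tau'$. So $X$ is injective. Fix $\epsilon=\min\{1,1/(C_1C_2)\}$. By \eqref{e:error} and \eqref{e:gain}, the function
\[
u(X_\omega(\tau)):=\Lambda_\omega(X_\omega(\tau))=f(\omega)+\tau\nm{w_\omega}
\]
is $1$-Lipschitz on the union of the segments. It has a $1$-Lipschitz extension to $\R^d$, and it satisfies \eqref{e:calib}. This holds for every choice of the vectors $\zeta$.

\smallskip\noindent\textbf{The size of the target.}
Fix $b\in\{0,1\}$. There are arbitrarily large $n=2^i$ such that $\tau_j=b$ for $n\le j<2n$. For such an $n$, let $n'$ be the least integer with $\theta^{n'}\le\lambda^n$. Fixing the first $n$ terms of $\sigma$ and the first $n'$ terms of $\tilde\sigma$ divides $\Omega$ into $2^{kn+mn'}\lesssim\lambda^{-n(s_1+s_2)}$ parts.

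Consider the series in \eqref{e:X} at $\tau=b$ on one of these parts. Its terms with $j\le n$ are constant, and those with $n<j<2n$ vanish. The remaining terms contribute $O(\lambda^{2\gamma n})$, which is $O(\lambda^n)$ since $2\gamma=p>1$. Thus the image of each part in $Y_b$ has diameter $\lesssim\lambda^n$. It follows that $\dim(Y_0\cup Y_1)\le s_1+s_2<s$.

\smallskip\noindent\textbf{The size of the source.}
Choose the vectors $\zeta$ independently and uniformly in $[0,1]^m$. Let $0<r\le1/2$ and $\tau,\tau'\in[-2,-1]$. If $|X_\omega(\tau)-X_{\omega'}(\tau')|\le r$, then
\[
|\tau-\tau'|\le r,\qquad \delta_1\le Cr,\qquad |q(\tau)|\le Cr,\qquad \delta_2\le C\max\{r,\delta_1^\gamma\}.
\]
The third inequality uses the boundedness of $w_{\omega'}$, and the fourth follows from \eqref{e:basic}.

Suppose $\delta_1=\lambda^j$. Then $\zeta_{\sigma|j}$ occurs exactly once in $q(\tau)$, with a coefficient of modulus $\epsilon\lambda^{\gamma j}|\tau-\tau_j|\ge\epsilon\lambda^{\gamma j}$. Conditioning on all the other vectors shows that the event $|q(\tau)|\le Cr$ has probability $\lesssim\min\{1,r\lambda^{-\gamma j}\}^m$. The pairs with $\delta_1=0$ are $P\otimes P$-null. Fubini's theorem therefore gives
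\[
\mathbb E\,(\mu_0\otimes\mu_0)\{|x-x'|\le r\}\lesssim r\sum_{j:\ \lambda^j\le Cr}\lambda^{js_1}\max\{r,\lambda^{\gamma j}\}^{s_2}\min\{1,r\lambda^{-\gamma j}\}^m.
\]
The terms with $\lambda^j\le r^{1/\gamma}$ have sum $\lesssim r^{s_1/\gamma+s_2}$. There are $O(\log(1/r))$ other terms, each equal to $r^m(\lambda^j)^{s_1+\gamma s_2-\gamma m}$. This expression is monotone in $\lambda^j$, so it is at most the larger of its values at $r^{1/\gamma}$ and at $Cr$. Those values are $r^{s_1/\gamma+s_2}$ and a constant times $r^{s_1+\gamma s_2+(1-\gamma)m}$. The expectation is consequently $\lesssim r^\beta\log(1/r)$.

Since $\alpha<\beta$, summing over dyadic $r$ shows that $\iint|x-x'|^{-\alpha}\,d\mu_0\,d\mu_0$ has finite expectation. Fix vectors $\zeta$ for which it is finite. For large $M$, the set
\[
E=\Bigl\{x:\int|x-x'|^{-\alpha}\,d\mu_0(x')\le M\Bigr\}
\]
has positive $\mu_0$-measure. A ball of radius $r$ that meets $E$ has $\mu_0$-measure at most $M(2r)^\alpha$. So $\mu=\mu_0|_E/\mu_0(E)$ has the required growth, and Theorem~\ref{t:split} supplies $\nu$.
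\end{proof}

\subsection{Partitioning with $p$-norms at and above the threshold}\label{s:positive}
Let the norm be strictly convex, and fix a set $Y$ and shifts $a$. Call $x$ a \emph{branch point} if there are $\ell>0$ and unit vectors $v_1\ne v_2$ with $F(x+\ell v_i)=F(x)+\ell$ for $i=1,2$. Because $F$ is $1$-Lipschitz, these identities then hold for all smaller $\ell$. Let $\Sigma$ be the set of branch points.

Call $y\in Y$ an \emph{interior site} if there are $\ell>0$ and a unit vector $v$ with
\begin{equation}\label{e:interior}
F(y+\tau v)=F(y)+\tau\qquad\text{for }|\tau|\le\ell.
\end{equation}
The vector $v=v(y)$ is unique. Indeed, if $v'$ also works, then for small $\ell$ one has $2\ell=F(y+\ell v)-F(y-\ell v')\le\ell\nm{v+v'}$. Let $L$ be the union of the lines $y+\R v(y)$ over all interior sites.

Suppose $x\in A_y\cap A_{y'}$, with $y\ne y'$ and $x\notin Y$. By \eqref{e:star}, $F$ increases at unit rate along both $[x,y]$ and $[x,y']$. If these segments have different directions, then $x\in\Sigma$. Otherwise the nearer of the two sites, say $y$, is interior, and
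\begin{equation}\label{e:behind}
x=y-\tau v(y),\qquad F(x)=F(y)-\tau\qquad\text{for some }\tau>0.
\end{equation}
In particular,
\begin{equation}\label{e:decomp}
B\subseteq\Sigma\cup Y\cup L.
\end{equation}
The size of $B$ is now bounded in three steps:
\begin{enumerate}
\item The set $\Sigma$ lies in countably many Lipschitz hypersurfaces. [Theorem~\ref{t:branch}]
\item For a $p$-norm, $v(y)$ is piecewise $\gamma$-H\"older in the coordinates where it vanishes, and piecewise Lipschitz in the others. [Theorem~\ref{t:direction}]
\item This estimate gives efficient coverings of $L$. [Theorem~\ref{t:size}]
\end{enumerate}
The first step is a version with shifts of Zaj\'i\v cek's theorem on points with more than one nearest point~\cite{Zajicek}. The second adapts the comparison of two rays in~\cite{CFM}.

\begin{theorem}\label{t:branch}
For a strictly convex norm, $\Sigma$ is contained in countably many Lipschitz hypersurfaces. If $Y$ is countable, the same is true of $B$.
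\end{theorem}
\begin{proof}
Let $\bar v_1\neq\bar v_2$ be unit vectors. The subdifferentials $\partial N(\bar v_1)$ and $\partial N(\bar v_2)$ are compact and convex. They are disjoint, since a common element $\xi$ would give $\nm{\bar v_1+\bar v_2}\ge\ip{\xi}{\bar v_1+\bar v_2}=2$. By separation and the upper semicontinuity of $\partial N$, there are $e$ with $|e|=1$ and $\eta,\delta>0$ such that
\[
\ip{\xi_2-\xi_1}{e}\ge\eta\qquad\text{whenever }\xi_i\in\partial N(\ball_{2\delta}(\bar v_i)),\ i=1,2.
\]
Countably many of the open sets $\ball_\delta(\bar v_1)\times\ball_\delta(\bar v_2)$ cover all pairs of distinct unit vectors. It is therefore enough to consider a set $\Sigma'\subseteq\Sigma$ whose points have branch directions $v_i(x)\in\ball_\delta(\bar v_i)$ with a common $\ell$, and whose diameter is less than $\delta\ell$.

Let $x$ and $x'=x+h$ belong to $\Sigma'$, labeled so that $\ip he\ge0$. For $\xi_2\in\partial N(v_2(x)-h/\ell)$,
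\[
F(x')-F(x)\ge\nm{\ell v_2(x)}-\nm{\ell v_2(x)-h}\ge\ip{\xi_2}{h}.
\]
Likewise $F(x)-F(x')\ge-\ip{\xi_1}{h}$ for $\xi_1\in\partial N(v_1(x')+h/\ell)$. Thus $\ip{\xi_2-\xi_1}{h}\le0$. Since subgradients of $N$ are bounded, this gives $\eta\ip he\lesssim|h-\ip he e|$. So $\Sigma'$ is the graph of a Lipschitz function on a subset of $e^\perp$, and that function extends to all of $e^\perp$.

If $Y$ is countable, then $Y\cup L$ lies in countably many hyperplanes, and \eqref{e:decomp} gives the last claim.
\end{proof}

Call a set $Y'$ of interior sites a \emph{piece} if there is $\ell\in(0,1]$ with the following properties. Equation \eqref{e:interior} holds with this $\ell$ throughout $Y'$. The vectors $v(y)$, $y\in Y'$, have the same sign pattern in $\{-,0,+\}^d$, and their nonzero coordinates have modulus at least $\ell$. The Euclidean diameter of $Y'$ is at most $\ell^2$. The set of all interior sites is a countable union of pieces.

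\begin{theorem}\label{t:direction}
Let the cost be a $p$-norm with $1<p<\infty$, and let $Y'$ be a piece. Let $I$ be the set of coordinates in which $v$ vanishes on $Y'$, and let $J$ be its complement. Then
\[
|v(y)-v(y')|\lesssim|y_J-y'_J|+|y_I-y'_I|^\gamma\qquad\text{for }y,y'\in Y',
\]
with a constant depending only on $p$, $d$ and $\ell$.
\end{theorem}
\begin{proof}
Write $v=v(y)$, $v'=v(y')$, $w=(v+v')/2$, $e=(v-v')/2$ and $z=(y-y')/(2\ell)$. By \eqref{e:interior},
\[
4\ell=\bigl[F(y+\ell v)-F(y'-\ell v')\bigr]+\bigl[F(y'+\ell v')-F(y-\ell v)\bigr]\le2\ell\bigl(\nm{w+z}+\nm{w-z}\bigr).
\]
The convexity of $t\mapsto t^p$ then gives
\[
\nm{w+e}^p+\nm{w-e}^p=2\le\nm{w+z}^p+\nm{w-z}^p.
\]
Put $D_j(t)=|w_j+t|^p+|w_j-t|^p-2|w_j|^p$. Subtracting $2\nm w^p$ and using $w_I=e_I=0$ yields
\[
\sum_{j\in J}D_j(e_j)\le\sum_{j\in J}D_j(z_j)+2\sum_{i\in I}|z_i|^p.
\]
For $j\in J$, the numbers $v_j$ and $v_j'$ have the same sign and modulus in $[\ell,1]$, while $|z_j|\le\ell/2$. So the intervals with endpoints $w_j\pm e_j$ and $w_j\pm z_j$ lie in $\{\ell/2\le|t|\le2\}$. There the second derivative of $|t|^p$ lies between two positive constants. Hence $D_j(e_j)\asymp e_j^2$ and $D_j(z_j)\asymp z_j^2$. Since $|z|\le1$ and $p\ge2\gamma$, it follows that $|e|^2\lesssim|z_J|^2+|z_I|^{2\gamma}$.
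\end{proof}

\begin{theorem}[Size of the boundary set]\label{t:size}
Let the cost be a $p$-norm with $1<p<\infty$, and let $0\le s\le d-1$. Suppose $Y$ has $\sigma$-finite $\Hm^s$ measure. Then, for any shifts, $B$ is contained in the union of countably many Lipschitz hypersurfaces and a set of $\sigma$-finite $\Hm^{\Phi(s)}$ measure. If $\Hm^s(Y)=0$, the latter set can be taken to be $\Hm^{\Phi(s)}$-null.
\end{theorem}
\begin{proof}
Since $\Phi(s)>s$, the set $Y$ is $\Hm^{\Phi(s)}$-null. By \eqref{e:decomp} and Theorem~\ref{t:branch}, only $L$ remains. Fix a piece $Y'$ and $R\ge1$. For $U\subseteq Y'$, let
\[
L_R(U)=\{y+\tau v(y):y\in U,\ |\tau|\le R\}.
\]
Subsets of pieces are pieces, so it suffices to prove the following inequality between outer measures:
\begin{equation}\label{e:measure}
\Hm^{\Phi(s)}(L_R(Y'))\lesssim\Hm^s(Y').
\end{equation}

Let $I,J$ be as in Theorem~\ref{t:direction}. Put $k=\#I$, $m=d-1-k$ and $b=\Phi(s)-1$. Let $U\subseteq Y'$ have diameter at most $r\in(0,1]$, and let $\delta\in\{r,r^{1/\gamma}\}$, so that $\delta\le r\le\delta^\gamma$. Divide $U$ into $\lesssim(r/\delta)^k$ parts, on each of which $y_I$ varies by at most $\delta$.

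On such a part $U'$, Theorem~\ref{t:direction} shows that $v$ varies by $\lesssim\delta^\gamma$. Also $v_I=0$. Fix $y^0\in U'$. Each point $y+\tau v(y)$ of $L_R(U')$ differs from $y^0+\tau v(y^0)$ by $O(\delta)$ in the $I$-coordinates and by $O(\delta^\gamma)$ in the $J$-coordinates. So $L_R(U')$ lies in a rectangular box with $k$ sides of length $O(\delta)$, $m$ sides of length $O(\delta^\gamma)$, and one side of length $O(1)$, parallel to $v(y^0)$.

This box can be covered by $\lesssim\delta^{-\gamma}$ balls of radius $\delta^\gamma$, or by $\lesssim\delta^{-1-(1-\gamma)m}$ balls of radius $\delta$. For the resulting covers of $L_R(U)$, the sum of the radii raised to the power $1+b$ is at most a constant times
\[
(r/\delta)^k\,\delta^{\gamma b}\qquad\text{or}\qquad(r/\delta)^k\,\delta^{\,b-(1-\gamma)m},
\]
respectively. With the two choices of $\delta$, these are four powers of $r$, with exponents
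\[
\gamma b,\qquad b-(1-\gamma)m,\qquad b-\frac{(1-\gamma)k}{\gamma},\qquad\frac{b-(1-\gamma)(d-1)}{\gamma}.
\]
Because $1+b\ge\Phi_k(s)$, formula \eqref{e:Phik} shows that at least one exponent is $\ge s$. Thus $L_R(U)$ has a cover by balls of radii at most $r^\gamma$, for which the sum of the radii raised to the power $\Phi(s)$ is $\lesssim r^s$. Applying this to each member of an arbitrarily fine cover of $Y'$ proves \eqref{e:measure}.
\end{proof}

\begin{corollary}[The sharp threshold]\label{c:main}
Let the cost be a $p$-norm on $\R^d$, with $d\ge2$ and $1<p<\infty$. Call a class of transport problems \emph{well partitioned} if each of its members is Monge under the shift characterization, and hence has a unique optimal plan, induced by a map.
\begin{enumerate}
\item Let $0\le\alpha<d$ and $0\le s\le d-1$. Consider the problems in which $\mu$ vanishes on all Borel sets of finite $\Hm^\alpha$ measure and $\nu$ is concentrated on a Borel set of $\sigma$-finite $\Hm^s$ measure. This class is well partitioned if and only if $\alpha\ge\max\{d-1,\Phi(s)\}$.
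\item Let $0\le\alpha\le d$ and $0<s\le d-1$. Consider the problems in which $\mu\ll\Hm^\alpha$ and $\nu$ is concentrated on an $\Hm^s$-null Borel set. This class is well partitioned if and only if $\alpha>d-1$ and $\alpha\ge\Phi(s)$.
\end{enumerate}
In either case, if the condition fails, the class contains a compactly supported problem with infinitely many optimal plans.
\end{corollary}
\begin{proof}
Suppose the stated condition holds. Let $Y$ be the set carrying $\nu$, and let $a=u|_Y$ for a Kantorovich potential $u$. Lipschitz hypersurfaces have $\sigma$-finite $\Hm^{d-1}$ measure. By Theorem~\ref{t:size}, $B$ has $\sigma$-finite $\Hm^\alpha$ measure in case (1) and is $\Hm^\alpha$-null in case (2). Hausdorff measures are Borel regular, so $B$ is $\mu$-null, and Theorem~\ref{t:unique} applies.

For the converse, note that a measure with $\mu(\ball_r(x))\lesssim r^{\alpha'}$ satisfies $\mu\lesssim\Hm^{\alpha'}$. It therefore vanishes on sets of finite $\Hm^\alpha$ measure if $\alpha<\alpha'$, and on $\Hm^\alpha$-null sets if $\alpha\le\alpha'$. Section~\ref{s:bisector} thus gives a counterexample when $\alpha<d-1$ in case (1), and when $\alpha\le d-1$ in case (2). In all remaining cases of failure, $d-1\le\alpha<\Phi(s)$. Then $s>0$, since $\Phi(0)=1$, and Theorem~\ref{t:failure} applies with any exponent $\alpha'\in(\alpha,\Phi(s))$.
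\end{proof}

The function $\Phi$ is strictly increasing, so \eqref{e:sstar} follows by checking that $\Phi(s_*)=d-1$. If $p\ge2$ or $d=2$, then $\Phi(s)=1+s$. If $p<2$ and $d=3$, then $\kappa=1$, and the minimum in \eqref{e:Phi} equals $1$ at $s=\gamma$. If $p<2$ and $d\ge4$, then $\kappa\ge1/\gamma$, and the minimum equals $1/\gamma$ at $s=d-1-1/\gamma$.

\subsection{Partitioning with other norms}\label{s:other}
Since $\Phi(d-1)=d$, part (2) of Corollary~\ref{c:main} covers every source with a density and every target concentrated on an $\Hm^{d-1}$-null set. In this case only strict convexity is needed. The direction estimate is replaced by a volume estimate, obtained by approximation with finitely many cones. That method is taken from Bianchini and Gloyer~\cite{BG} and Caravenna~\cite{Caravenna}.

\begin{theorem}\label{t:strict}
If the norm is strictly convex and $\Hm^{d-1}(Y)=0$, then $\Lm^d(B)=0$ for any shifts. Consequently, if $\mu\ll\Lm^d$ and $\nu$ is concentrated on an $\Hm^{d-1}$-null set, the problem is Monge under the shift characterization and has a unique optimal plan.
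\end{theorem}
\begin{proof}
First, let $K,W$ be nonempty compact sets, and let $0<t<1$. Suppose that
\[
\Gamma=\{(x,w)\in K\times W:F(w)-F(x)=\nm{w-x}\}
\]
projects onto $K$. Then the compact set $Z=\{(1-t)x+tw:(x,w)\in\Gamma\}$ satisfies
\begin{equation}\label{e:volume}
\Lm^d(Z)\ge(1-t)^d\Lm^d(K).
\end{equation}
To prove this, take finite sets $W_n\subseteq W$ that are $1/n$-dense for $\nm\cdot$. Let $F_n$ and $A^n_w$ be the function and the cells defined by the shifts $F|_{W_n}$. By Theorem~\ref{t:branch}, these cells overlap in null sets. By \eqref{e:star}, $(1-t)(K\cap A^n_w)+tw\subseteq A^n_w$. The union $Z_n$ of these contracted sets therefore has measure $(1-t)^d\Lm^d(K)$.

On $K$ one has $F-2/n\le F_n\le F$. Hence every limit point of pairs $(x_n,w_n)$ with $x_n\in K\cap A^n_{w_n}$ lies in $\Gamma$. By compactness, every open neighborhood of $Z$ contains $Z_n$ for large $n$. This proves \eqref{e:volume}.

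Now fix $0<\ell<1<R$. Constants below depend only on $\ell$, $R$ and the norm. Let $U$ be a nonempty set of interior sites satisfying \eqref{e:interior} with this $\ell$, and suppose its diameter for $\nm\cdot$ is at most $r\in(0,\ell/4]$. Pick $y^0\in U$, and subtract a constant from the shifts so that $F(y^0)=0$. Let $Q$ be the closure of $\{(y,v(y)):y\in U\}$. Every $(y,v)\in Q$ satisfies \eqref{e:interior} and $|F(y)|\le\nm{y-y^0}\le r$. Consider the compact sets
\begin{align*}
S&=\{y-\tau v:\ (y,v)\in Q,\ \ \ell\le\tau\le R,\ \ F(y-\tau v)=F(y)-\tau\},\\
W&=\{w:\ F(w)=\ell/2,\ \ \nm{w-y^0}\le2\}.
\end{align*}
For $b\in[\ell/2,R+1]$, let $K$ be a nonempty compact subset of $(S\setminus\Sigma)\cap\{|F+b|\le r\}$.

If $x=y-\tau v\in K$, then $w=y+(\ell/2-F(y))v$ satisfies $(x,w)\in\Gamma$. It is the only such point of $W$, because $x\notin\Sigma$. Take $t=b/(b+\ell/2)$. The function $F$ increases at unit rate on $[x,w]$, a segment containing $y$, and
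\[
|F((1-t)x+tw)|=(1-t)|F(x)+b|\le r.
\]
So $(1-t)x+tw$ is within $2r$ of $y$, and within $3r$ of $y^0$. By \eqref{e:volume}, $\Lm^d(K)\lesssim r^d$. The set $\Sigma$ is null, and $O(1/r)$ of the sets $\{|F+b|\le r\}$ cover $S$. Inner regularity therefore gives $\Lm^d(S)\lesssim r^{d-1}$.

Since $\Hm^{d-1}(Y)=0$, the interior sites with this $\ell$ can be covered by such sets $U$ with $\sum r^{d-1}$ arbitrarily small. Letting $\ell\to0$ and $R\to\infty$ along sequences shows that the points of the form \eqref{e:behind} make up a null set. These include all points of $B\setminus(\Sigma\cup Y)$, so $\Lm^d(B)=0$. Theorem~\ref{t:unique} gives the rest.
\end{proof}

Parallel segments over a cube show that $\Hm^{d-1}(Y)=0$ cannot be weakened to $\Hm^{d-1}(Y)<\infty$. For finite targets, the condition on the norm can be made exact.

\begin{theorem}\label{t:allnorms}
For an arbitrary norm $N$ on $\R^d$, the following are equivalent.
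\begin{enumerate}
\item For every $e\neq0$ and $k\in\R$, the set of points $x$ where $N$ is differentiable and $\ip{\nabla N(x)}{e}=k$ is Lebesgue-null.
\item For every countable $Y$ and all shifts, $\Lm^d(B)=0$.
\item Every problem with $\mu\ll\Lm^d$ and finitely supported $\nu$ has a unique optimal plan.
\end{enumerate}
\end{theorem}
\begin{proof}
If $N$ is differentiable at $x$ and at $x+e$, convexity gives
\begin{equation}\label{e:sandwich}
\ip{\nabla N(x)}{e}\le N(x+e)-N(x)\le\ip{\nabla N(x+e)}{e}.
\end{equation}
Assume (1). The intersection of two distinct cells lies in a translate of a set $G=\{x:N(x+e)-N(x)=k\}$ with $e\ne0$. The gradient of a Lipschitz function vanishes a.e.\ on each of its level sets, so $\nabla N(x+e)=\nabla N(x)$ a.e.\ on $G$. By \eqref{e:sandwich}, $\ip{\nabla N}{e}=k$ a.e.\ on $G$. Hence $G$ is null, which proves (2). Theorem~\ref{t:unique} shows that (2) implies (3).

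Suppose that one of the sets in (1), say $E$, has positive measure. By continuity of translation in $L^1$, so does $E\cap(E-te)$ for some $t>0$. On that set, \eqref{e:sandwich} applied to $te$ shows that $g(x):=N(x+te)-N(x)$ equals $tk$. Let $\mu$ be uniform on a ball large enough that $\mu\{g=tk\}>0$. Send $\{g<tk\}$ to $-te$ and $\{g>tk\}$ to $0$, and divide the mass of $\{g=tk\}$ equally between these two points in any way. All the resulting plans have the same target. Each one minimizes the integral of $g$ over the mass sent to $-te$, and is therefore optimal. So (3) fails.
\end{proof}

By Theorem~\ref{t:branch}, every strictly convex norm satisfies these conditions. The $1$-norm and the $\infty$-norm have gradients that are constant on open sets, so they violate (1), in agreement with the examples in~\cite{Walsh}.

\section{Conclusions}
For $p$-norm costs with $1<p<\infty$, the shift characterization gives a partition and a unique solution well outside the semi-discrete setting. In the sense of Corollary~\ref{c:main}, the source dimension needed for a target of dimension $s$ is exactly $\max\{d-1,\Phi(s)\}$. For $p\ge2$, bisectors and parallel segments already give the worst cases. For $p<2$ and $d\ge3$, segments in nearby translates of a coordinate subspace can tilt against one another, and $\Phi(s)>1+s$ whenever $0<s<d-1$.

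The threshold concerns whole classes of problems, and an individual problem below it may still have a unique solution. The examples of Theorem~\ref{t:failure} also use targets whose two halves are small at different scales. This paper does not determine the sharp threshold for $p<2$ when the target is measured by packing dimension instead.

\begin{thebibliography}{99}
\bibitem{BG} S.~Bianchini and M.~Gloyer. On the Euler-Lagrange equation for a variational problem: the general case II. \emph{Math. Z.} 265 (2010), 889--923.

\bibitem{CFM} L.~A. Caffarelli, M.~Feldman and R.~J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.} 15 (2002), 1--26.

\bibitem{Caravenna} L.~Caravenna. A proof of Sudakov theorem with strictly convex norms. \emph{Math. Z.} 268 (2011), 371--407.

\bibitem{CD} T.~Champion and L.~De Pascale. The Monge problem for strictly convex norms in $\R^d$. \emph{J. Eur. Math. Soc.} 12 (2010), 1355--1369.

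\bibitem{CT} J.~A. Cuesta-Albertos and A.~Tuero-D\'iaz. A characterization for the solution of the Monge-Kantorovich mass transference problem. \emph{Statist. Probab. Lett.} 16 (1993), 147--152.

\bibitem{DO} L.~Dieci and D.~Omarov. Solving semi-discrete optimal transport problems: star shapedeness and Newton's method. arXiv:2310.07489.

\bibitem{Falconer} K.~Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, 1990.

\bibitem{GKPR} D.~Gei\ss, R.~Klein, R.~Penninger and G.~Rote. Optimally solving a transportation problem using Voronoi diagrams. arXiv:1206.3057.

\bibitem{HS} V.~Hartmann and D.~Schuhmacher. Semi-discrete optimal transport -- the case $p=1$. arXiv:1706.07650.

\bibitem{MBN} T.~Milne, \'E.~Bilocq and A.~Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820.

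\bibitem{PS} Y.~Peres and P.~Sousi. Dimension of fractional Brownian motion with variable drift. arXiv:1310.7002.

\bibitem{RU} L.~R\"uschendorf and L.~Uckelmann. Numerical and analytical results for the transportation problem of Monge-Kantorovich. \emph{Metrika} 51 (2000), 245--258.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Walsh} J.~D. Walsh III. Uniqueness of optimal solutions for semi-discrete transport with $p$-norm cost functions. arXiv:1705.09383.

\bibitem{Zajicek} L.~Zaj\'i\v cek. On the points of multivaluedness of metric projections in separable Banach spaces. \emph{Comment. Math. Univ. Carolin.} 19 (1978), 513--523.
\end{thebibliography}
\end{document}
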